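\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{alg}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Convergence Proof of the Smoothing Newton Method for Strongly Monotone Systems with Diagonal Piecewise Smooth Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit time stepping for parabolic equations with hysteresis leads to systems $Ax+F(x)=f$, where $A$ is symmetric positive definite and $F$ acts componentwise through nondecreasing, Lipschitz, piecewise $C^2$ functions. Xu and Cao showed that, for every structure-preserving admissible smoothing of $F$, the Jacobian smoothing Newton method converges globally and with local Q-quadratic rate. Their proof invokes the global and local convergence theorems of Chen, Qi and Sun. In this work, we prove the same theorem, under the same hypotheses, by calculus alone. One compactness argument shows that each smoothing parameter is used for finitely many steps. One Taylor estimate shows that, after a parameter update at a small residual, the full step is accepted and causes another update. No level-set estimate across smoothing parameters, semismooth analysis or existence theorem for monotone operators is needed. The proof also gives an explicit residual threshold and rate constant for the quadratic phase, both independent of the smoothing.
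\end{abstract}

\noindent\textbf{Keywords:} Hysteresis, Piecewise smooth systems, Smoothing Newton method, Quadratic convergence

\smallskip
\noindent\textbf{MSC Classification:} 65H10, 49M15, 47J40

\section{Introduction}\label{sec:intro}

Materials with hysteresis respond to the history of an input as well as to its present value \cite{BS,Visintin}. Diffusion in such materials, of which eddy currents in ferromagnets are a standard example, is described by equations such as
\[
\partial_t u+\mathcal A u+\mathcal W(u)=g
\qquad\text{or}\qquad
\partial_t\,[u+\mathcal W(u)]+\mathcal A u=g,
\]
with an elliptic operator $\mathcal A$ and a hysteresis operator $\mathcal W$.

This work concerns the algebraic systems that must be solved at each time step. For piecewise monotone, piecewise Lipschitz and piecewise $C^2$ hysteresis operators, Xu and Cao \cite{XC} showed that an implicit Euler finite element scheme with nodal quadrature gives
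\begin{equation}\label{eq:model}
H(x):=Ax+F(x)-f=0,\qquad F_i(x)=\phi_i(x_i),
\end{equation}
where $A$ is symmetric positive definite and each $\phi_i$ is nondecreasing, Lipschitz and piecewise $C^2$.

Fast local convergence of Newton's method for piecewise smooth and semismooth equations is classical \cite{KS,QS}. Convergence from arbitrary initial points requires a further device. Egger and Engertsberger \cite{EE} use a line search on a convex energy for magnetic field problems with hysteresis. Chen, Qi and Sun \cite{CQS} instead take both the Jacobian and the merit function from a smooth approximation, which is refined as the residual decreases; see \cite{KP,QSZ} for related methods. Xu and Cao apply the algorithm of \cite{CQS} to \eqref{eq:model}. Their main theorem \cite[Thm.~4.4]{XC} states that, under four admissibility conditions on the smoothing, the algorithm is well defined and converges globally and locally Q-quadratically.

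However, the only proof of this theorem known to us passes through the general theory. It obtains the solution from an existence theorem for monotone operators, quotes the strong semismoothness of piecewise $C^2$ mappings, and verifies the hypotheses of \cite[Thms.~3.1 and~3.2]{CQS}. The analysis in \cite{CQS} first shows that the line search is finite. It then compares merit functions for different smoothing parameters to confine all iterates to one level set, and shows by contradiction that the parameter is updated infinitely often. Finally, it carries out a semismooth analysis near an accumulation point.

We give a self-contained proof of the full theorem, with three simplifications.
First, we place the iterates that share one smoothing parameter in a compact set read off from the update test. A single estimate on this set shows that both the line search and the wait for the next update are finite.
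Second, we need no bound on the whole sequence, because one update at a small residual already forces quadratic convergence of all later iterates.
Third, we replace the nonsmooth analysis and the existence theorem by the scalar Taylor formula and one inequality, \eqref{eq:expand} below.

Several ingredients are inherited. The descent inequality, the contraction of the residual between updates, and the observation that a full step near the solution causes a new update come from \cite{CQS}. The preliminary facts in Lemma~\ref{lem:basic} are essentially those of \cite[Remark~3.1, Lemmas~4.2 and~4.3]{XC}. Uniform step lengths on compact sets and the capture of an iteration by a solution are standard themes in the analysis of descent methods \cite{Bertsekas,OR}. Our contribution is the shorter route through these ideas, and everything we use is proved below. The theorems of \cite{CQS} also cover nonmonotone equations, which we do not treat.

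Section~\ref{sec:model} specifies the class of systems. Section~\ref{sec:solver} recalls the algorithm and the smoothing criteria and proves the convergence theorem. Section~\ref{sec:conclusion} contains closing remarks.

\section{Monotone Piecewise Smooth Structure}\label{sec:model}

This section fixes the setting, which is that of \cite[Problem~3.1]{XC} at a single time step. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.

A continuous function $\phi\colon\mathbb R\to\mathbb R$ is \emph{piecewise $C^2$} if finitely many \emph{switching points} divide $\mathbb R$ into closed intervals on each of which $\phi$ is $C^2$. We denote by $\partial\phi(s)$ the closed interval whose endpoints are the two one-sided derivatives at $s$. Away from the switching points, $\partial\phi(s)=\{\phi'(s)\}$.

\begin{problem}\label{prob}
Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, let $f\in\mathbb R^n$, and let $\phi_1,\dots,\phi_n$ be nondecreasing piecewise $C^2$ functions whose derivatives are bounded almost everywhere. Find $x\in\mathbb R^n$ satisfying \eqref{eq:model}.
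\end{problem}

The mapping $H$ is Lipschitz continuous. Throughout, $L>0$ is a Lipschitz constant of $H$ and $\lambda>0$ is the smallest eigenvalue of $A$. The $C$-subdifferential of $H$ is the compact set
\[
\partial_CH(x)=\{A+\diag(v_1,\dots,v_n):\ v_i\in\partial\phi_i(x_i)\},
\]
and this formula may be taken as its definition.

\section{The Jacobian Smoothing Newton Method}\label{sec:solver}

We first recall the smoothing criteria and the algorithm. We then prove three lemmas, from which the convergence theorem follows by induction.

\subsection{Smoothing Criteria and Algorithm}

For functions $\phi_{i,\varepsilon}\colon\mathbb R\to\mathbb R$, $\varepsilon>0$, set
\[
H_\varepsilon(x):=Ax+\bigl(\phi_{i,\varepsilon}(x_i)\bigr)_{i=1}^n-f,
\qquad
\theta_\varepsilon(x):=\tfrac12\|H_\varepsilon(x)\|^2 .
\]

\begin{definition}[{\cite[Def.~4.1]{XC}}]\label{def:adm}
The smoothing is \emph{structure-preserving admissible}, or \emph{admissible} for short, if the following hold for every $i$.
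\begin{enumerate}
\item (Smoothness) Each $\phi_{i,\varepsilon}$ belongs to $C^1(\mathbb R)$.
\item (Approximation) For some constant $\mu_i>0$, $|\phi_{i,\varepsilon}(s)-\phi_i(s)|\le\mu_i\varepsilon$ for all $s$ and $\varepsilon$.
\item (Monotonicity preservation) Each $\phi_{i,\varepsilon}$ is nondecreasing.
\item (Intermediate slope property) For each fixed $s$ and all sufficiently small $\varepsilon$, the slope $\phi_{i,\varepsilon}'(s)$ lies in the closed interval with endpoints $\phi_i'(s-\delta_1)$ and $\phi_i'(s+\delta_2)$, for some $\delta_1,\delta_2\ge0$ that tend to $0$ with $\varepsilon$.
\end{enumerate}
In the last condition, $\phi_i'$ at a switching point may denote either one-sided derivative.
\end{definition}

By the approximation property, there is $\mu>0$ such that
\begin{equation}\label{eq:mu}
\|H_\varepsilon(x)-H(x)\|\le\mu\varepsilon\qquad\text{for all }x\in\mathbb R^n,\ \varepsilon>0 .
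\end{equation}

\begin{alg}[{\cite{CQS}; \cite[Alg.~4.1]{XC}}]\label{alg}
Fix $\rho,\alpha,\eta\in(0,1)$, $\gamma>0$, $\sigma\in(0,\frac12(1-\alpha))$, any $\mu>0$ satisfying \eqref{eq:mu}, and $x^0\in\mathbb R^n$. Stop if $H(x^0)=0$. Otherwise put $\beta_0=\|H(x^0)\|$ and $\varepsilon_0=\alpha\beta_0/(2\mu)$, and repeat the following for $k=0,1,\dots$
\begin{enumerate}
\item[(1)] Solve $H_{\varepsilon_k}'(x^k)\,d^k=-H(x^k)$.
\item[(2)] Put $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
\theta_{\varepsilon_k}(x^k+td^k)-\theta_{\varepsilon_k}(x^k)\le-\sigma t\,\|H(x^k)\|^2 .
\end{equation}
\item[(3)] Stop if $H(x^{k+1})=0$. Otherwise test whether
\begin{equation}\label{eq:test}
\|H(x^{k+1})\|\le\max\bigl\{\eta\beta_k,\ \alpha^{-1}\|H(x^{k+1})-H_{\varepsilon_k}(x^{k+1})\|\bigr\}.
\end{equation}
If the test fails, keep $\beta_{k+1}=\beta_k$ and $\varepsilon_{k+1}=\varepsilon_k$. If it holds, \emph{update} the parameters: put $\beta_{k+1}=\|H(x^{k+1})\|$ and take any $\varepsilon_{k+1}>0$ with
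\begin{equation}\label{eq:choice}
\varepsilon_{k+1}\le\min\Bigl\{\frac{\alpha\beta_{k+1}}{2\mu},\frac{\varepsilon_k}{2}\Bigr\},
\qquad
\dist\bigl(H_{\varepsilon_{k+1}}'(x^{k+1}),\partial_CH(x^{k+1})\bigr)\le\gamma\beta_{k+1}.
\end{equation}
\end{enumerate}
\end{alg}

Measuring the distance in another matrix norm would only rescale $\gamma$ in the estimates below. We call $k$ an \emph{update index} if $(\beta_k,\varepsilon_k)$ was set by the initialization or by an update. By \eqref{eq:mu}, every update index satisfies
\begin{equation}\label{eq:update}
\beta_k=\|H(x^k)\|>0,
\qquad
\|H_{\varepsilon_k}(x)-H(x)\|\le\frac\alpha2\,\beta_k\quad\text{for all }x\in\mathbb R^n .
\end{equation}

\subsection{Global and Quadratic Convergence}

In this subsection, $H$ is as in Problem~\ref{prob} and the smoothing is admissible. Monotonicity and the intermediate slope property enter only through the first lemma.

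\begin{lemma}\label{lem:basic}
Let $\varepsilon>0$ and $x,y,h\in\mathbb R^n$. For $G=H$ and for $G=H_\varepsilon$,
\begin{equation}\label{eq:expand}
\|G(x)-G(y)\|\ge\lambda\|x-y\| .
\end{equation}
Moreover, $\|H_\varepsilon'(x)h\|\ge\lambda\|h\|$, and $\dist(H_\varepsilon'(x),\partial_CH(x))\to0$ as $\varepsilon\to0$ with $x$ fixed.
\end{lemma}

\begin{proof}
The scalar functions are nondecreasing, so $(G(x)-G(y))^T(x-y)\ge\lambda\|x-y\|^2$. The Cauchy--Schwarz inequality gives \eqref{eq:expand}, and difference quotients give the bound on $H_\varepsilon'(x)h$. Since $\phi_i$ is $C^1$ up to $x_i$ from either side, the distances of $\phi_i'(x_i-\delta_1)$ and $\phi_i'(x_i+\delta_2)$ from the interval $\partial\phi_i(x_i)$ tend to $0$ with $\varepsilon$. The same then holds for $\phi_{i,\varepsilon}'(x_i)$, which lies between them. As $H_\varepsilon'(x)=A+\diag(\phi_{i,\varepsilon}'(x_i))$, the last claim follows.
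\end{proof}

The next lemma carries the iteration from one update to the next. Put $q:=\max\{\eta,\frac12\}<1$.

\begin{lemma}\label{lem:stage}
Suppose that Algorithm~\ref{alg} has reached an update index $k$. Then, after finitely many well-defined iterations, it either stops at a zero of $H$ or reaches the next update index $k'$, and $\beta_{k'}\le q\beta_k$ in the latter case.
\end{lemma}

\begin{proof}
Write $\beta=\beta_k$ and $\varepsilon=\varepsilon_k$. By Lemma~\ref{lem:basic}, the direction $d(x):=-H_\varepsilon'(x)^{-1}H(x)$ is defined and continuous on $\mathbb R^n$. Let
\[
T(x):=\max\{\eta\beta,\ \alpha^{-1}\|H(x)-H_\varepsilon(x)\|\}
\]
be the threshold in \eqref{eq:test}. By \eqref{eq:update}, $\eta\beta\le T(x)\le q\beta$ for all $x$. The closed set
\[
K:=\{x:\ \theta_\varepsilon(x)\le\theta_\varepsilon(x^k),\ \ \|H(x)\|\ge T(x)\}
\]
therefore contains $x^k$, and it is bounded by \eqref{eq:expand} for $H_\varepsilon$. On $K$ we have $H\ne0$ and $\|H_\varepsilon-H\|\le\alpha\|H\|$, so
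\[
\nabla\theta_\varepsilon(x)^Td(x)=-H_\varepsilon(x)^TH(x)\le-(1-\alpha)\|H(x)\|^2<-\sigma\|H(x)\|^2 .
\]
By continuity and compactness, there is $\tau\in(0,1]$ such that
\[
\nabla\theta_\varepsilon\bigl(x+td(x)\bigr)^Td(x)<-\sigma\|H(x)\|^2
\qquad\text{for all }x\in K,\ t\in[0,\tau].
\]
Integrating in $t$ shows that, at an iterate in $K$, every $t\in(0,\tau]$ satisfies \eqref{eq:armijo}. The line search thus ends with a step length of at least $\rho\tau$, and $\theta_\varepsilon$ drops by at least $\sigma\rho\tau(\eta\beta)^2$.

If the new iterate fails \eqref{eq:test}, it lies in $K$ again and the parameters are unchanged. Since $\theta_\varepsilon\ge0$, this can happen only finitely often. Hence there is a first $k'>k$ with $\|H(x^{k'})\|\le T(x^{k'})\le q\beta$. If $H(x^{k'})=0$, the algorithm stops. Otherwise it updates, and by Lemma~\ref{lem:basic} every sufficiently small $\varepsilon_{k'}$ satisfies \eqref{eq:choice}.
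\end{proof}

We now examine an update at a small residual. Suppose that $H(x^*)=0$; the existence of $x^*$ will follow from Lemmas~\ref{lem:basic} and~\ref{lem:stage} alone. Choose $\delta>0$ and $M\ge0$ such that, for every $i$, the set $\{s:0<|s-x_i^*|\le\delta\}$ contains no switching point of $\phi_i$, and $|\phi_i''|\le2M$ on it. The point $x_i^*$ itself may be a switching point. Define
\begin{equation}\label{eq:constants}
C:=\frac{\gamma L+M}{\lambda},
\qquad
\kappa:=\min\{\eta,\ 1-\alpha-2\sigma\},
\qquad
\beta_*:=\min\Bigl\{\lambda\delta,\ \frac{\kappa\lambda^2}{LC}\Bigr\}.
\end{equation}
All three constants are positive.

\begin{lemma}\label{lem:full}
Let $H(x^*)=0$, and let $k\ge1$ be an update index with $\beta_k\le\beta_*$. Then $t_k=1$ and
\begin{equation}\label{eq:rate}
\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2,
\qquad
\|H(x^{k+1})\|\le\eta\|H(x^k)\| .
\end{equation}
Consequently, unless the algorithm stops, $k+1$ is again an update index with $\beta_{k+1}\le\beta_*$.
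\end{lemma}

\begin{proof}
Drop the index $k$, and put $e=x-x^*$ and $J=H_\varepsilon'(x)$. By \eqref{eq:update} and \eqref{eq:expand},
\[
\lambda\|e\|\le\beta\le L\|e\|,
\]
so $\|e\|\le\delta$. By \eqref{eq:choice}, some $V=A+\diag(v_i)\in\partial_CH(x)$ satisfies $\|J-V\|\le\gamma\beta\le\gamma L\|e\|$. Since $H(x^*)=0$,
\[
\bigl(Ve-H(x)\bigr)_i=\phi_i(x_i^*)-\phi_i(x_i)+v_ie_i .
\]
This vanishes if $e_i=0$. Otherwise $v_i=\phi_i'(x_i)$ and $\phi_i$ is $C^2$ between $x_i$ and $x_i^*$, so Taylor's formula bounds its modulus by $Me_i^2$. Hence $\|Ve-H(x)\|\le M\|e\|^2$. Using $Jd=-H(x)$ and Lemma~\ref{lem:basic}, we obtain
\begin{equation}\label{eq:newton}
\|x+d-x^*\|\le\frac{\|Je-H(x)\|}{\lambda}
\le\frac{\|J-V\|\,\|e\|+\|Ve-H(x)\|}{\lambda}\le C\|e\|^2,
\end{equation}
and therefore
\begin{equation}\label{eq:residual}
\|H(x+d)\|\le LC\|e\|^2\le LC\lambda^{-2}\beta^2\le\kappa\beta .
\end{equation}
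Now \eqref{eq:update} gives $\|H_\varepsilon(x+d)\|\le(\kappa+\frac\alpha2)\beta$ and $\|H_\varepsilon(x)\|\ge(1-\frac\alpha2)\beta$. Since $\kappa(\kappa+\alpha)\le\kappa\le1-\alpha-2\sigma$,
\[
\theta_\varepsilon(x+d)-\theta_\varepsilon(x)
\le\tfrac12\bigl[\kappa(\kappa+\alpha)-(1-\alpha)\bigr]\beta^2\le-\sigma\beta^2 .
\]
This is \eqref{eq:armijo} with $t=1$, so $x^{k+1}=x+d$. As $\kappa\le\eta$, \eqref{eq:newton} and \eqref{eq:residual} yield \eqref{eq:rate}, whose second inequality implies \eqref{eq:test}.
\end{proof}

The conclusion of Lemma~\ref{lem:full} reproduces its hypothesis, so it suffices to meet that hypothesis once. This gives \cite[Thm.~4.4]{XC}.

\begin{theorem}[Convergence]\label{thm}
Let $H$ be as in Problem~\ref{prob}, and let the smoothing be structure-preserving admissible. Then $H$ has exactly one zero $x^*$, and Algorithm~\ref{alg} is well defined for every $x^0\in\mathbb R^n$. For all permitted choices of the parameters, it either stops at $x^*$ or generates a sequence $x^k\to x^*$ with
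\[
\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2\qquad\text{for all sufficiently large }k,
\]
where $C$ is given by \eqref{eq:constants}.
\end{theorem}

\begin{proof}
By \eqref{eq:expand}, $H$ has at most one zero. By Lemma~\ref{lem:stage} and induction, the algorithm is well defined, and it either stops at a zero or has infinitely many update indices $0=k_0<k_1<\cdots$ with
\[
\|H(x^{k_j})\|=\beta_{k_j}\le q^j\beta_0 .
\]
In the latter case, \eqref{eq:expand} shows that $(x^{k_j})_j$ is a Cauchy sequence, and its limit $x^*$ is a zero of $H$. Choose $j\ge1$ with $q^j\beta_0\le\beta_*$. By Lemma~\ref{lem:full} and induction, \eqref{eq:rate} holds for every $k\ge k_j$. Its second inequality gives $\lambda\|x^k-x^*\|\le\|H(x^k)\|\to0$, and its first is the asserted rate.
\end{proof}

\begin{remark}
The constants $C$ and $\beta_*$ depend only on $H$, $\alpha$, $\eta$, $\gamma$ and $\sigma$. For every admissible smoothing, unless the algorithm stops earlier, the quadratic phase begins no later than at the update index $k_N$, where
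\[
N=\max\Bigl\{1,\ \Bigl\lceil\frac{\log(\beta_0/\beta_*)}{\log(1/q)}\Bigr\rceil\Bigr\}.
\]
This counts updates only. The number of iterations between two updates may depend on the smoothing, as the step bound $\tau$ does.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have given a self-contained proof of the convergence theorem of Xu and Cao for Problem~\ref{prob} with an arbitrary admissible smoothing. Compactness leads from each parameter update to the next, and the residual contracts along the updates. Once it falls below an explicit threshold, Taylor's formula controls every later step. Since the algorithm and the hypotheses are unchanged, the proof applies wherever \cite[Thm.~4.4]{XC} does.

The threshold $\beta_*$ depends on $\lambda$, $L$, $M$ and the position of the switching points relative to the solution. Our estimates therefore do not explain the nearly mesh-independent iteration counts reported in \cite{XC}, and a bound that is uniform under mesh refinement is a natural next question.

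\begin{thebibliography}{99}

\bibitem{Bertsekas}
Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific, Belmont (1999)

\bibitem{BS}
Brokate, M., Sprekels, J.: Hysteresis and Phase Transitions. Springer, New York (1996)

\bibitem{CQS}
Chen, X., Qi, L., Sun, D.: Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Math. Comp. \textbf{67}(222), 519--540 (1998)

\bibitem{EE}
Egger, H., Engertsberger, F.: A semi-smooth Newton method for magnetic field problems with hysteresis. arXiv:2506.01499 (2025)

\bibitem{KP}
Kanzow, C., Pieper, H.: Jacobian smoothing methods for nonlinear complementarity problems. SIAM J. Optim. \textbf{9}, 342--373 (1999)

\bibitem{KS}
Kojima, M., Shindo, S.: Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations. J. Oper. Res. Soc. Japan \textbf{29}, 352--375 (1986)

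\bibitem{OR}
Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)

\bibitem{QSZ}
Qi, L., Sun, D., Zhou, G.: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. \textbf{87}, 1--35 (2000)

\bibitem{QS}
Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. \textbf{58}, 353--367 (1993)

\bibitem{Visintin}
Visintin, A.: Differential Models of Hysteresis. Springer, Berlin (1994)

\bibitem{XC}
Xu, S., Cao, L.: Smoothing Newton methods for evolving piecewise smooth systems arising from parabolic PDEs with hysteresis. arXiv:2511.22424 (2025)

\end{thebibliography}

\end{document}
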